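\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\XX}{\mathfrak{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rest}{\mathrm{rest}}

\title{The Cost of Independence Axioms in Social Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki, Aleandri, and Moretti showed that the lexicographic excellence solution (lex-cel), plurality, and the intersection initial segment rule differ only in their independence axioms, and motivated these axioms by the data they save. We determine how far the saving goes, measured by the worst-case number of pairwise comparisons between coalitions of $n$ individuals. Together with a weak axiom shared by the three rules, strong slide independence forces $(1-o(1))\,n2^n$ comparisons, asymptotically as many as learning the entire coalitional ranking. This holds even if only one winner is requested and larger coalitions are known to be better. In contrast, the other two rules, and lex-cel on rankings without ties, need $(1+o(1))\,2^n$ comparisons. If strong slide independence is imposed only on rankings with at most $q$ equivalence classes, the least cost is $(1+o(1))\,2^n\log_2q$ as $q\to\infty$, and a truncation of lex-cel attains it asymptotically.
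\end{abstract}

\noindent\textit{Keywords:} Social ranking solution, Independence axioms, Lexicographic excellence solution, Comparison complexity

\section{Introduction}\label{section:introduction}

One argument for independence axioms is economy: data that cannot affect the outcome need not be collected. The argument matters especially for a \textit{social ranking solution} (SRS), which ranks $n$ individuals on the basis of a ranking of their $N=2^n$ coalitions \cite{MO}. This study asks how much of that ranking the axioms allow us to leave unknown.

Suzuki, Aleandri, and Moretti \cite{SAM} compare three SRSs: \textit{lex-cel} \cite{BLM}, \textit{plurality} \cite{Mill}, and the \textit{intersection initial segment} rule (IIS). All three satisfy neutrality (NT) and an axiom on two-class rankings called WIVIP. They are told apart by six independence axioms: \textit{independence from the worst set} (IWS) and \textit{from the best set} (IBS), \textit{tops-only} (TO), \textit{slide independence} (SI), \textit{strong slide independence} (SSI), and \textit{independence of the non-unanimous improvements} (INUI). Table~\ref{table:known} recalls the characterizations. SI and SSI look almost the same, since they differ only in whether a slide may empty an equivalence class.

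\begin{table}[h]
\centering
\caption{The characterizations in \cite{SAM}}\label{table:known}
\begin{tabular}{|c|c|}
\hline
IIS & NT, WIVIP, \textbf{IWS, IBS, INUI}\\\hline
Lex-cel & WIVIP, \textbf{IWS, SSI}\\\hline
Plurality & NT, WIVIP, \textbf{TO, SI}\\\hline
\end{tabular}
\end{table}

The reduction of cost motivates \cite{SAM} but is not quantified there. The closest work on this aspect concerns particular rules. Ravier et al.\ \cite{Ravier} study elicitation procedures for lex-cel winners, and Fritz and Moretti \cite{FM} compute lex-cel on monotonic rankings from minimal coalitions. In voting theory, the information required by different rules is compared in \cite{CS}. We are not aware of an earlier lower bound on elicitation derived from slide independence.

Our main result (Theorem~\ref{theorem:lower}) implies that every SRS satisfying WIVIP and SSI needs $(1-o(1))nN$ comparisons in the worst case. Since $nN$ comparisons suffice to compute \emph{any} SRS, these axioms make a rule asymptotically as expensive as possible. The theorem also limits how far the axioms of plurality can be strengthened toward those of lex-cel on a given budget. Let SSI$_q$ be SSI restricted to rankings with at most $q$ classes. Plurality satisfies SSI$_2$, and SSI$_N$ is SSI. Under WIVIP, the price of SSI$_q$ is $\log_2q$ comparisons per coalition, up to a lower-order term (Theorem~\ref{theorem:tradeoff}). Table~\ref{table:overview} summarizes the results.

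\begin{table}[h]
\centering
\caption{Worst-case numbers of comparisons, up to a factor $1+o(1)$}\label{table:overview}
\begin{tabular}{|l|c|c|}
\hline
Every SRS with WIVIP and SSI, including lex-cel & $nN$ & Theorems \ref{theorem:lower}, \ref{theorem:tradeoff}\\\hline
Cheapest SRS with WIVIP and SSI$_q$ ($q\to\infty$) & $N\log_2q$ & Theorem \ref{theorem:tradeoff}\\\hline
Plurality, IIS, and lex-cel on linear orders & $N$ & Theorem \ref{theorem:cheap}\\\hline
\end{tabular}
\end{table}

\begin{remark}
The problem is related to testing the equality of two sets \cite{Reingold} and to matching nuts and bolts \cite{Alon}. The standard lower bound for such problems counts the possible matchings. Applied to the coalitions that separate two individuals, it gives $\log_3((N/4)!)\approx0.16\,nN$, which is already the right order of magnitude. To obtain the exact leading term, we show that discovering ties costs about as much as locating each of the tied coalitions in the ranking (Lemma~\ref{lemma:ties}).
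\end{remark}

Section~\ref{section:model} defines the axioms and the cost. Section~\ref{section:results} proves the bounds and then reviews all combinations of the six axioms. Section~\ref{section:conclusion} contains concluding remarks.

\section{Model}\label{section:model}

Let $X=\{1,\dots,n\}$ with $n\geq3$, let $\XX:=2^X$, and let $N:=2^n$. We write $[k]:=\{1,\dots,k\}$, and $\log$ denotes the logarithm to base $2$. A \textit{ranking} is a weak order $\succsim$ on $\XX$. It is written $\Sigma_1\succ\cdots\succ\Sigma_l$, listing its equivalence classes from best to worst; ``$\rest$'' denotes a class consisting of all coalitions not otherwise listed. A ranking is \textit{size-monotonic} if $|S|>|T|$ implies $S\succ T$.

An SRS $R$ assigns to each ranking a weak order $R_\succsim$ on $X$, with strict part $P_\succsim$. A \textit{winner in} $K\subseteq X$ is an $x\in K$ such that $xR_\succsim y$ for all $y\in K$. For $\Delta\subseteq\XX$, let $\Delta[x]:=\{S\in\Delta\mid x\in S\}$, and call $\Delta$ \textit{balanced} if $|\Delta[x]|$ is the same for all $x\in X$. Let $\theta_\succsim(x):=(|\Sigma_1[x]|,\dots,|\Sigma_l[x]|)$.

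Apart from SSI$_q$, the following axioms are those of \cite{SAM}.

\begin{definition}
An \textit{$(x,y)$-slide} takes a nonempty subset $\Delta$ of a class $\Sigma_k$ with $|\Delta[x]|=|\Delta[y]|$ and moves it into another existing class. If $\Delta=\Sigma_k$, the emptied class is deleted. An SRS satisfies \textit{SSI} if, for all $x,y\in X$, no $(x,y)$-slide changes the social ranking between $x$ and $y$. It satisfies \textit{SI} if this holds for slides with $\Delta\neq\Sigma_k$. For an integer $2\leq q\leq N$, it satisfies \textit{SSI$_q$} if this holds for all slides applied to rankings with at most $q$ classes.
\end{definition}

\begin{definition}
An SRS $R$ satisfies
\begin{itemize}
\item \textit{NT} if renaming the individuals in $\succsim$ renames them in the same way in $R_\succsim$;
\item \textit{WIVIP} if $xP_\succsim y$ whenever $\succsim$ has two classes, $x\in\bigcap\Sigma_1$, and $y\notin\bigcap\Sigma_1$;
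\item \textit{IWS} (\textit{IBS}) if, for rankings with at least two classes, $xP_\succsim y$ persists when the worst (best) class is split into consecutive classes;
\item \textit{TO} if $R_\succsim$ depends only on $\Sigma_1$;
\item \textit{INUI} if the social ranking between $x$ and $y$ is unchanged when a class $\Sigma_k$ is split into $\Delta\succ\Sigma_k\setminus\Delta$ with $x,y\notin\bigcap\Delta$.
\end{itemize}
\end{definition}

\begin{definition}
Lex-cel $R^L$ orders the individuals lexicographically by $\theta_\succsim$. Plurality $R^P$ orders them by $|\Sigma_1[x]|$. IIS $R^{IIS}$ orders them by the index of the first class that contains a coalition without $x$. For $2\leq q\leq N$, the \textit{truncated lex-cel} $R^{(q)}$ orders them lexicographically by the first $\min\{l,q-1\}$ coordinates of $\theta_\succsim$. In each case, larger is better.
\end{definition}

The coordinates of $\theta_\succsim(x)$ sum to $N/2$ for every $x$. Hence $R^{(q)}$ agrees with $R^L$ on rankings with at most $q$ classes. In particular, $R^{(2)}=R^P$ and $R^{(N)}=R^L$.

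\begin{definition}
A \textit{comparison} of distinct coalitions $S,T$ reports whether $S\succ T$, $S\sim T$, or $T\succ S$. A \textit{procedure} is a finite decision tree of comparisons with an output at each leaf. A \textit{randomized procedure} is a probability distribution over procedures. The \textit{cost} $C(R)$ is the least worst-case number of comparisons of a procedure that outputs $R_\succsim$ for every ranking. The cost $C_{\mathrm{lin}}(R)$ is defined in the same way with the input restricted to linear orders.
\end{definition}

By binary search, a coalition can be placed relative to $k$ known classes with $\lceil\log(k+1)\rceil$ comparisons. Thus $nN$ comparisons reveal the entire ranking, and $C(R)\leq nN$ for every SRS.

\begin{example}
Let $n=3$ and consider
\[
\{\{1\},\{2,3\}\}\succ\{\{2\},\{1,3\}\}\succ\{\{3\},\{1,2\}\}\succ\{\emptyset,X\}.
\]
Every class is balanced, so lex-cel ties all individuals. If $\{2\}$ is raised just above $\{1,3\}$, individual $2$ becomes the unique winner. If it is lowered just below $\{1,3\}$, individual $2$ comes last. Only the comparison of $\{2\}$ with $\{1,3\}$ distinguishes the three rankings. Plurality and IIS tie all individuals in all three.
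\end{example}

This sensitivity is forced by the axioms. Let $\mathbf e_k$ denote the $k$th unit vector.

\begin{proposition}\label{proposition:nudge}
Let $R$ satisfy WIVIP and SSI$_q$. If $\succsim$ has at most $q$ classes and $\theta_\succsim(x)-\theta_\succsim(y)=\mathbf e_k-\mathbf e_{k+1}$ for some $k$, then $xP_\succsim y$.
\end{proposition}

\begin{proof}
Choose $S\in\Sigma_k$ with $x\in S$ and $y\notin S$. One after another, move each class other than $\Sigma_k$ and $\Sigma_{k+1}$, and then $\Sigma_k\setminus\{S\}$ if it is nonempty, into the class containing $\Sigma_{k+1}$. Each move is an $(x,y)$-slide, and the number of classes never increases. We arrive at $\{S\}\succ\rest$, where WIVIP ranks $x$ strictly above $y$.
\end{proof}

\section{Results}\label{section:results}

\subsection{Main theorems}

We first recall the known characterizations. Only the fact that each rule satisfies its axioms is used below.

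\begin{theorem}[{\cite[Theorems 1--3]{SAM}}]\label{theorem:known}
$R^{IIS}$ is the only SRS satisfying NT, WIVIP, IWS, IBS, and INUI; $R^L$ is the only SRS satisfying WIVIP, IWS, and SSI; and $R^P$ is the only SRS satisfying NT, WIVIP, TO, and SI.
\end{theorem}

The first statement is quoted in \cite{SAM} from earlier work. Our main result is the following lower bound.

\begin{theorem}\label{theorem:lower}
Let $2\leq q\leq N$, and let $R$ satisfy WIVIP and SSI$_q$. Let $K\subseteq X$ have $r\geq2$ members, and let $0\leq\varepsilon<1/2$.
\begin{itemize}
\item[(i)] Suppose that, on every ranking with at most $q$ classes, a randomized procedure names a winner in $K$ with probability at least $1-\varepsilon$. Then, on some such ranking, its expected number of comparisons is at least
\[
N\bigl[(1-2\varepsilon)(1-2^{1-r})\log q-8\log\log q-17\bigr].
\]
\item[(ii)] If $q=N$, the same statement holds with ``size-monotonic ranking'' in place of ``ranking with at most $q$ classes''.
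\end{itemize}
\end{theorem}

The proof uses rankings in which every class is balanced. On these, Proposition~\ref{proposition:nudge} obliges a procedure to discover many ties. Lemma~\ref{lemma:ties} shows that discovering ties is expensive on any large set of inputs, and Lemma~\ref{lemma:balanced} shows that the balanced inputs form a large set.

For the first lemma, let $V$ be a finite set, and consider a procedure that compares the values of an unknown $u\in[L]^V$ at pairs of distinct elements. Call an element \textit{matched} if it takes part in a comparison whose answer is a tie. Let $t(u)$ be the number of comparisons and $m(u)$ the number of matched elements in the run on $u$. The encoding by gaps in the proof is a discrete form of Stanley's transfer map \cite{Stanley}.

\begin{lemma}\label{lemma:ties}
Let $24\leq\lambda\leq n$, $M:=|V|\leq N$, and $2\leq L\leq2^\lambda$. If $u$ is uniformly distributed on a set $\Omega\subseteq[L]^V$ with $|\Omega|\geq2^{-N/\lambda}L^M$, then
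\[
\EE\,t(u)\geq\EE\,m(u)\cdot\log L-(3\log\lambda+15)N.
\]
\end{lemma}

\begin{proof}
A comparison between elements already linked by a chain of reported ties can be omitted without changing $m(u)$. Hence we may assume that every run has fewer than $N$ ties. Put
\[
Q:=\lfloor N\lambda\rfloor,\qquad s:=\lceil N/\lambda\rceil,\qquad W:=\lfloor64\lambda^2\rfloor.
\]
Call $u\in[L]^V$ \textit{cheap} if $t(u)\leq m(u)\log L-(3\log\lambda+14)N$. A cheap input has $t(u)\leq Q$.

In the run on $u$, let $U_j(a)$ be the set of elements that were directly compared with $a$ before step $j$ and reported to be strictly larger. Define the \textit{gap} of $a$ by
\begin{equation}\label{eq:gap}
g_j(a):=\min\bigl(\{L+1\}\cup\{u(b)\mid b\in U_j(a)\}\bigr)-u(a).
\end{equation}
It is a positive integer and does not increase with $j$. Step $j$ is \textit{lucky for} $a$ if it is the first tie involving $a$ and $g_j(a)>W$. A step is \textit{lucky} if it is lucky for at least one of its two elements. We prove the following:
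\begin{itemize}
\item[(a)] at most $2^{-3N/\lambda}L^M$ inputs have $s$ or more lucky steps among their first $Q$ steps;
\item[(b)] at most $4^{-N}L^M$ cheap inputs have fewer than $s$ lucky steps.
\end{itemize}

Proof of (a): Fix steps $j_1<\cdots<j_s\leq Q$, and for each of them designate either the first or the second element of the comparison. Let $E_i$ be the set of inputs on which steps $j_1,\dots,j_i$ are performed and are lucky for their designated elements. Thus $E_0=[L]^V$.

Take $u\in E_i$ with $i\geq1$, and take $h\in[W]$. Let $a$ be the designated element at step $j_i$, and let $b$ be the other element. Obtain $u'$ from $u$ by increasing $u(a)$ by $h$. Since $g_{j_i}(a)>W$ and $a$ was in no earlier tie, $u'$ belongs to $[L]^V$ and gives the same first $j_i-1$ answers as $u$. Steps $j_1,\dots,j_{i-1}$ are ties, so they do not involve $a$. By \eqref{eq:gap}, increasing $u(a)$ cannot decrease the gaps of their designated elements. Therefore $u'\in E_{i-1}$.

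The map $(u,h)\mapsto u'$ is injective. Indeed, running the procedure on $u'$ up to step $j_i$ identifies $a$ and $b$, and then $u(a)=u'(b)$ recovers $u$ and $h$. It follows that $W|E_i|\leq|E_{i-1}|$, and so $|E_s|\leq W^{-s}L^M$. Summing over the choices of steps and designations, the fraction of inputs in (a) is at most
\[
\binom Qs2^sW^{-s}\leq\Bigl(\frac{2eQ}{sW}\Bigr)^s\leq\Bigl(\frac{2e}{63}\Bigr)^s\leq2^{-3N/\lambda}.
\]

Proof of (b): We count the inputs in (b) with given values $t(u)=t$ and $m(u)=m$. Call $a$ \textit{anchored} if its final gap $g_{t+1}(a)$ is at most $W$. If a matched element is not anchored, its first tie was lucky for it. Hence at most $M-m+2(s-1)$ elements are not anchored.

We record the sequence of answers, the set of anchored elements, their final gaps, and the values of all other elements. This record determines $u$. The answers determine the comparisons made, and thus the sets $U_{t+1}(a)$. Strict answers form no cycle, so $V$ can be listed with each $a$ after all members of $U_{t+1}(a)$. In this order, each value is either recorded or recovered from \eqref{eq:gap}.

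Since $t\leq Q$ and there are fewer than $N$ ties, the number of answer sequences is at most
\[
2^t\sum_{i\leq N}\binom Qi\leq2^t(eQ/N)^N\leq2^t(4\lambda)^N.
\]
Moreover, $L^{2(s-1)}\leq4^N$. The number of records is therefore at most
\[
2^t(4\lambda)^N\cdot2^N\cdot(64\lambda^2)^N\cdot L^{M-m}4^N
=2^tL^{M-m}(2^{11}\lambda^3)^N\leq8^{-N}L^M,
\]
where the last inequality is the definition of a cheap input. There are at most $(Q+1)(N+1)\leq2^N$ pairs $(t,m)$, which proves (b).

By (a) and (b), at most $2^{-2N/\lambda}L^M$ inputs are cheap. They form at most a fraction $2^{-N/\lambda}\leq1/\lambda$ of $\Omega$. The quantity $m(u)\log L-t(u)$ is at most $N\lambda$ on cheap inputs and at most $(3\log\lambda+14)N$ on the others. Taking its expectation proves the lemma.
\end{proof}

From now on, let $\rho$ be the cyclic permutation $1\mapsto2\mapsto\cdots\mapsto n\mapsto1$, and let $V$ be the set of coalitions $S$ for which $S,\rho(S),\dots,\rho^{n-1}(S)$ are distinct. Any other coalition is fixed by $\rho^d$ for a proper divisor $d$ of $n$, and $\rho^d$ fixes $2^d$ coalitions. Thus, for $n\geq24$,
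\begin{equation}\label{eq:periodic}
|\XX\setminus V|\leq2^{n/2+1}\leq N/n.
\end{equation}

\begin{lemma}\label{lemma:balanced}
Let $\Omega$ be the set of $u\in[L]^V$ such that $\{S\in V\mid |S|=j,\ u(S)=k\}$ is balanced for all $j\in[n]$ and $k\in[L]$. Then $|\Omega|\geq2^{-n^4L}L^{|V|}$.
\end{lemma}

\begin{proof}
Let $V_0$ contain one coalition from each orbit of $\rho$ in $V$. For a uniformly random $u\in[L]^V$, the functions $u_i(S):=u(\rho^i(S))$, where $0\leq i<n$, are independent and uniform on $[L]^{V_0}$. Define the \textit{signature} of $v\in[L]^{V_0}$ as the array
\[
c(j,k,x):=|\{S\in V_0\mid |S|=j,\ v(S)=k,\ x\in S\}|.
\]
It has $n^2L$ entries, each in $\{0,\dots,N-1\}$. Hence the number $B$ of signatures is at most $2^{n^3L}$.

If $u_0,\dots,u_{n-1}$ have the same signature $c$, then $x$ belongs to exactly $\sum_ic(j,k,\rho^{-i}(x))$ coalitions in $V$ of size $j$ and value $k$. This number does not depend on $x$, so $u\in\Omega$. If $p_c$ denotes the probability of signature $c$, this event has probability $\sum_cp_c^n\geq B^{1-n}\geq2^{-n^4L}$ by convexity.
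\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
Let $\lambda:=\log q$ and $\alpha:=(1-2\varepsilon)(1-2^{1-r})$. The claimed bound is negative for $\lambda<24$, so assume $24\leq\lambda\leq n$. Put $L:=\lfloor q/\lambda^5\rfloor$. The function $z\mapsto2^z/z^5$ is increasing and exceeds $2$ for $z\geq24$. Hence
\[
2\leq L\leq N/n^5,\qquad L+2\leq q,\qquad\log L\geq\lambda-5\log\lambda-1.
\]
In particular, $n^4L\leq N/\lambda$, so the set $\Omega$ of Lemma~\ref{lemma:balanced} satisfies the hypothesis of Lemma~\ref{lemma:ties}.

Extend each $u\in[L]^V$ by $u(S):=0$ for $S\notin V$. Let $\succsim_u$ order the coalitions by their \textit{performance}, defined as $u(S)$ in case (i) and as $(L+1)|S|+u(S)$ in case (ii). For $S\in V$, obtain $\succsim_u^{S+}$ and $\succsim_u^{S-}$ by raising and lowering the performance of $S$ by $1/2$. All these rankings have at most $L+2\leq q$ classes in case (i), and all are size-monotonic in case (ii).

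Fix one procedure in the support of the randomized procedure. On the inputs $\succsim_u$, a comparison involving a coalition outside $V$ has an answer independent of $u$. In case (ii), so does a comparison between coalitions of different sizes. None of these comparisons ties a member of $V$ with another coalition. Omitting them gives a procedure on $[L]^V$, to which Lemma~\ref{lemma:ties} applies.

Now let $u\in\Omega$. Every class of $\succsim_u$ is balanced, because it is either a union of families from Lemma~\ref{lemma:balanced} or invariant under $\rho$. Let
\[
V_K:=\{S\in V\mid\emptyset\neq S\cap K\neq K\},
\]
and take $S\in V_K$, $x\in K\cap S$, and $y\in K\setminus S$. The class $\Sigma$ of $S$ is balanced, so $\Sigma\neq\{S\}$. In $\succsim_u^{S+}$, this class is split into $\{S\}\succ\Sigma\setminus\{S\}$, and $\theta(x)-\theta(y)=\mathbf e_k-\mathbf e_{k+1}$ for some $k$. In $\succsim_u^{S-}$, the same equation holds with $x$ and $y$ exchanged. By Proposition~\ref{proposition:nudge}, every winner in $K$ belongs to $S$ under $\succsim_u^{S+}$, and none does under $\succsim_u^{S-}$.

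If $S$ is not matched in the run on $u$, every coalition compared with $S$ differs from it in performance by at least $1$. The runs on $\succsim_u$, $\succsim_u^{S+}$, and $\succsim_u^{S-}$ then coincide, so the output is wrong on at least one of the last two rankings. Consequently, over the random choice of the procedure, $S$ is unmatched with probability at most $2\varepsilon$. By \eqref{eq:periodic}, $|V_K|\geq(1-2^{1-r})N-N/n$. For each $u\in\Omega$, the expectation of $m(u)$ is thus at least $\alpha N-N/n$.

Finally, average Lemma~\ref{lemma:ties} over the choice of the procedure. For uniform $u\in\Omega$, the expected number of comparisons on $\succsim_u$ is at least
\[
(\alpha N-N/n)\log L-(3\log\lambda+15)N\geq N(\alpha\lambda-8\log\lambda-17).
\]
Hence the bound holds for at least one $u\in\Omega$.
\end{proof}

\begin{remark}
The factor $1-2^{1-r}$ is optimal for $\varepsilon=0$. Lex-cel on $K$ depends only on the order of the $(1-2^{1-r})N$ coalitions that contain some but not all members of $K$. With at most $q$ classes, each of them can be placed with $\lceil\log(q+1)\rceil$ comparisons. For $r=2$, the factor $1-2\varepsilon$ is also optimal: use this procedure with probability $1-2\varepsilon$, and otherwise toss a coin.
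\end{remark}

\begin{remark}
The axioms enter the proof only through the conclusion of Proposition~\ref{proposition:nudge}. The same bounds therefore hold for every SRS that orders individuals by $\sum_kw_k|\Sigma_k[x]|$ with weights $w_1>\cdots>w_l$.
\end{remark}

The next theorem gives a matching upper bound for the whole range between plurality and lex-cel.

\begin{theorem}\label{theorem:tradeoff}
Let $2\leq q\leq N$.
\begin{itemize}
\item[(i)] Every SRS $R$ satisfying WIVIP and SSI$_q$ has $C(R)\geq N(\log q-8\log\log q-18)$.
\item[(ii)] $R^{(q)}$ satisfies NT, WIVIP, IWS, SI, and SSI$_q$, and $C(R^{(q)})\leq(N-1)\lceil\log q\rceil$.
\end{itemize}
In particular, every SRS $R$ satisfying WIVIP and SSI has
\[
2^n(n-8\log n-18)\leq C(R)\leq n2^n.
\]
\end{theorem}

\begin{proof}
Proof of (i): Apply Theorem~\ref{theorem:lower} with $K=X$ and $\varepsilon=0$, and note that $2^{1-n}\log q\leq1$.

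Proof of (ii): NT and WIVIP follow from the definition. As the coordinates of $\theta_\succsim(x)-\theta_\succsim(y)$ sum to zero, its first nonzero coordinate is never the last one. Splitting the worst class therefore preserves that coordinate, which gives IWS. An $(x,y)$-slide that empties no class preserves the whole difference vector, which gives SI. SSI$_q$ holds because $R^{(q)}$ agrees with $R^L$ on rankings with at most $q$ classes.

To compute $R^{(q)}$, read the coalitions one at a time and store only the best $q-1$ classes among those read. Each coalition after the first is placed by binary search with at most $\lceil\log q\rceil$ comparisons. A discarded coalition has $q-1$ classes strictly above it, so the classes stored at the end determine $R^{(q)}_\succsim$.
\end{proof}

We now show that plurality and IIS are cheaper than lex-cel by a factor of about $n$, and that this difference disappears when there are no ties.

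\begin{theorem}\label{theorem:cheap}
Each of $C(R^P)$, $C(R^{IIS})$, and $C_{\mathrm{lin}}(R^L)$ equals $(1+o(1))N$. More precisely:
\begin{itemize}
\item[(i)] every SRS $R$ satisfying WIVIP and IWS has $C(R)\geq C_{\mathrm{lin}}(R)\geq N-n-1$;
\item[(ii)] $C(R^P)\leq N-1$, and both $C(R^{IIS})$ and $C_{\mathrm{lin}}(R^L)$ are at most $N+O(N(\log n)^2/n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (i): Run a correct procedure on a linear order. A coalition $S$ that loses no comparison can be moved to the top without changing any answer. By WIVIP and IWS, the output must rank every member of $S$ strictly above every nonmember. For a given weak order on $X$, at most $n+1$ coalitions have this property. Hence at least $N-n-1$ coalitions lose a comparison.

Proof of (ii): The bound for $R^P$ is Theorem~\ref{theorem:tradeoff} with $q=2$. For the other two rules, we replay parts of a knockout tournament, as in tree selection \cite{Knuth}. The tournament is arranged so that few matches need to be replayed.

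Let $p:=\lceil\log n\rceil$ and $n':=n-p$. Build a binary tree with leaf set $\XX$, branching at each node on the membership of one individual. First branch on $1,\dots,p$. In each of the resulting $2^p$ subtrees, branch on the remaining individuals in a cyclic rotation of the order $p+1,\dots,n$. Use each rotation in at most $\lceil2^p/n'\rceil\leq2^{p+1}/n'$ subtrees. Call an individual \textit{open} at a node if no proper ancestor of the node branches on that individual. At height $h\leq n'$, a given individual is open for at most $h$ rotations. The number of nodes at which that individual is open is therefore at most
\begin{equation}\label{eq:open}
2^p+\sum_{h=1}^{n'}h\cdot\frac{2^{p+1}}{n'}\cdot2^{n'-h}\leq2n+\frac{4N}{n'}=O(N/n).
\end{equation}

Working upward, $N-1$ comparisons determine the set of best leaves below every node. Suppose that we then want the best coalitions outside a family $\mathcal D\subsetneq\XX$. Call a node \textit{mixed} if it has leaves both inside and outside $\mathcal D$. At any other node, the best leaves outside $\mathcal D$ are already known or there are none. Hence one further comparison per mixed node suffices.

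Say that $\mathcal D$ has \textit{type} $c\in[n]$ if $|\mathcal D|=2^{n-c}$ and membership of a coalition in $\mathcal D$ depends on at most $2c$ individuals. A mixed node is an ancestor of a leaf in $\mathcal D$, and one of these individuals is open at it. By \eqref{eq:open}, there are at most $\min\{n2^{n-c},O(cN/n)\}$ mixed nodes. Handling at most one family of each type thus takes at most
\[
\sum_{c\leq2\log n}O(cN/n)+\sum_{c>2\log n}n2^{n-c}=O(N(\log n)^2/n)
\]
further comparisons. It remains to compute the two rules in this way.

For $R^{IIS}$, start with $J=X$. While $J\neq\emptyset$, find the set $\mathcal B$ of best coalitions outside $\mathcal D:=\{S\mid J\subseteq S\}$, which has type $|J|$. Every coalition missing a member of $J$ lies outside $\mathcal D$. Therefore the nonempty set $J\setminus\bigcap\mathcal B$ consists exactly of the members of $J$ that IIS ranks lowest. Remove them from $J$ and repeat. The type strictly decreases.

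For $R^L$ on a linear order, $x$ is above $y$ exactly when the best coalition containing just one of them contains $x$. Maintain an ordered partition of $X$, starting with one block. While it has $b<n$ blocks, let $\mathcal D$ be the family of all unions of blocks. This family has type $n-b$, since at most $2(n-b)$ individuals lie in nonsingleton blocks. Find the best coalition $S$ outside $\mathcal D$. Split every block that $S$ cuts, placing the members of $S$ first. This is correct because every coalition separating two members of a block lies outside $\mathcal D$. Again the type strictly decreases.
\end{proof}

\subsection{Independence axioms and their costs: a review}

The characterizations in Theorem~\ref{theorem:known} use only some combinations of the axioms. Two more SRSs suffice to cover every consistent combination without SSI. \textit{Anti-plurality} $R^{AP}$ orders individuals by $|\Sigma_l[x]|$, with smaller values being better. The rule $R^{\cap}$ gives score $1$ to the members of $\bigcap\Sigma_1$ and score $0$ to the others.

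Both rules satisfy NT and WIVIP and cost at most $N-1$. The rule $R^{AP}$ satisfies IBS and SI, since neither operation changes $|\Sigma_l[x]|-|\Sigma_l[y]|$ for the worst class. The rule $R^\cap$ satisfies TO, and TO implies IWS. It also satisfies INUI, since $x$ and $y$ both have score $0$ before and after an admissible split of $\Sigma_1$. Table~\ref{table:cheap} collects the inexpensive rules.

\begin{table}[h]
\centering
\caption{Four SRSs with NT, WIVIP, and cost at most $(1+o(1))N$}\label{table:cheap}
\begin{tabular}{|c|c||c|c|}
\hline
$R^P$ & IWS, TO, SI & $R^\cap$ & IWS, TO, INUI\\\hline
$R^{AP}$ & IBS, SI & $R^{IIS}$ & IWS, IBS, INUI\\\hline
\end{tabular}
\end{table}

\begin{proposition}\label{proposition:dichotomy}
Let $\mathcal A\subseteq\{\mathrm{IWS},\mathrm{IBS},\mathrm{TO},\mathrm{SI},\mathrm{SSI},\mathrm{INUI}\}$. Suppose that some SRS satisfies NT, WIVIP, and $\mathcal A$, and let $c(\mathcal A)$ be the least cost of such an SRS. If $\mathrm{SSI}\in\mathcal A$, then $c(\mathcal A)=(1-o(1))nN$. Otherwise, $N/2-1\leq c(\mathcal A)\leq(1+o(1))N$.
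\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{theorem:tradeoff}. For the lower bound in the second, run a correct procedure on the one-class ranking, where NT requires all individuals to be tied. If some $S\notin\{\emptyset,X\}$ is never compared, the same output is returned on $\{S\}\succ\rest$, contrary to WIVIP. Hence at least $(N-2)/2$ comparisons are made.

For the upper bound, we show that WIVIP excludes three combinations. Let $x,y,z$ be distinct.
\begin{itemize}
\item \textit{SI and INUI.} WIVIP puts $x$ strictly above $y$ at $\{\{x\}\}\succ\rest$. By SI, this also holds at $\{\{x\},\emptyset\}\succ\rest$, and by INUI at the one-class ranking. Exchanging $x$ and $y$ gives a contradiction.
\item \textit{TO and IBS.} WIVIP puts $x$ strictly above $y$ at $\{\{x,y\},\{x\}\}\succ\rest$. By IBS and then TO, this also holds at $\{\{x,y\}\}\succ\rest$. Again, exchange $x$ and $y$.
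\item \textit{IWS, IBS, and SI.} WIVIP and IWS put $x$ strictly above $y$ at $\{\{x\}\}\succ\rest\succ\{\{x,z\}\}$. However, one $(x,y)$-slide turns $\rest\succ\{\{x,z\}\}$ into $\{\{y\}\}\succ\rest$. Thus WIVIP, SI, and IBS put $y$ strictly above $x$ at the same three-class ranking.
\end{itemize}
Assume that $\mathrm{SSI}\notin\mathcal A$. If $\mathrm{SI}\in\mathcal A$, then $\mathcal A$ is satisfied by $R^{AP}$ when it contains IBS, and by $R^P$ when it does not. If $\mathrm{SI}\notin\mathcal A$, then $\mathcal A$ is satisfied by $R^\cap$ when it contains TO, and by $R^{IIS}$ when it does not.
\end{proof}

\begin{remark}
The seventh axiom in \cite{SAM} is \textit{independence of the irrelevant coalitions} (IIC) \cite{MO}. Under IIC, the social ranking between $x$ and $y$ is determined by the $N/4$ comparisons of $S\cup\{x\}$ with $S\cup\{y\}$, where $S\subseteq X\setminus\{x,y\}$. Table~3 of \cite{SAM} lists lex-cel as satisfying IIC, which would contradict Theorem~\ref{theorem:lower} for $r=2$ and large $n$. That entry is incorrect. The rankings
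\[
\{x\}\succ\{y\}\succ\{y,z\}\succ\{x,z\}\succ\rest
\quad\text{and}\quad
\{y,z\}\succ\{x,z\}\succ\{x\}\succ\{y\}\succ\rest
\]
agree on all those comparisons, but lex-cel orders $x$ and $y$ in opposite ways. The characterizations in \cite{SAM} do not use this entry.
\end{remark}

\section{Conclusion}\label{section:conclusion}

Among the consistent combinations of the six independence axioms with NT and WIVIP, those without SSI can be met with at most $1+o(1)$ comparisons per coalition. Those with SSI require $n-O(\log n)$ comparisons per coalition, which is asymptotically the cost of learning the entire ranking. The truncated lex-cel rules connect the two extremes at asymptotically optimal cost. These are worst-case statements, and the explicit lower bound is informative only for large $n$ and $q$. We leave open whether its error term of order $\log\log q$ per coalition can be replaced by a constant.

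\end{document}
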